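# Length versus complexity of confidence sets for the maximizers of intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence sets for the peak times of a periodic Poisson intensity often consist of scattered intervals. We show that this cannot be avoided if the sets are to be short. We observe $m$ periods and require coverage uniformly over all intensities with a known Lipschitz bound. Length is evaluated at an intensity that falls off like a power $\gamma>1$ of the distance from $J$ peaks or flat tops. For sets drawn from a family of Vapnik–Chervonenkis dimension $D\ge 2J+1$, we find the smallest expected length outside the argmax set. For simultaneous coverage of all maximizers we obtain the exact asymptotic constant. For pointwise coverage we obtain the constant if $D=o(m^{(\gamma-1)/(3\gamma)})$, and the order otherwise. Unions of intervals turn out to be optimal among all such families. At a single quadratic peak, the best interval has length of order $(\log m/m)^{1/6}$. A set with pointwise coverage can reach the order $m^{-1/6}$, but needs on the order of $m^{1/6}$ pieces to do so.

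*MSC:* 62G15 (primary); 62C20; 62M30 (secondary)

*Keywords:* Intensity functions; Mode estimation; Confidence sets; Lower bounds; VC dimension

## 1. Introduction

A planner who asks when arrivals or accidents are most frequent would like the answer to be one time interval, or a few. Futschik and Huang (2005) proposed confidence sets for this purpose that require only a Lipschitz condition and remain valid for intensities with flat tops. In their simulations these sets were much shorter than those derived from the confidence bands of Cowling et al. (1996). They need not be intervals, however. For the busiest January days at Keelung harbor, one of their rules returns 81% of the month in three runs of days, and a sharper rule returns 48% in five runs. Their theory concerns coverage only. We ask how short a valid set can be, and how complicated it has to become in order to be that short.

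Several lines of work are related. Romano (1988) gave minimax lower bounds for estimating a mode. Confidence sets for a mode were constructed by Doss and Wellner (2019) under log-concavity and by Paul and Kuchibhotla (2025) under unimodality. Both assumptions exclude the hidden secondary peaks that drive our results. For finitely many means the problem is that of subset selection (Gupta, 1965). In that setting Kim and Ramdas (2025) treat pointwise and simultaneous coverage and find the order of the locally minimax separation. Shi and Barber (2026) adapt to the number of plausible winners. In a different problem, inference after causal discovery, Zhao (2026) separates the length of confidence intervals from that of general confidence sets. We know of no earlier result that gives the attainable length of a confidence set for maximizers as a function of its number of pieces or its VC dimension.

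Our methods build on several known ideas. Expected length is expressed through inclusion probabilities as in Pratt (1961), and is bounded at a fixed function as in Low (1997). Triangular perturbations and kernels are the usual route to exact constants over Lipschitz classes; see Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). The constant we obtain for a single interval is essentially their detection constant. The lower bound for simultaneous coverage uses the undetectability of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). The corresponding construction is a Bonferroni rule with an estimated number of true hypotheses, an idea that goes back to Schweder and Spjøtvoll (1982); see also Finner and Gontscharuk (2009).

To fix notation, let a Poisson process with an intensity $\lambda$ of period 1 be observed on $[0,m]$. We regard $\lambda$ as a function on the circle $\mathbb T=\mathbb R/\mathbb Z$, with distance $d$ and Lebesgue measure $|\cdot|$, and put

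$$M=\max\lambda,\qquad g=M-\lambda,\qquad S=S(\lambda)=\{t:g(t)=0\}.$$

For a given $\beta>0$, let $\mathrm{Lip}(\beta)$ be the class of all intensities $\lambda\not\equiv0$ with $|\lambda(s)-\lambda(t)|\le\beta d(s,t)$. A confidence set $C=C_m$ is a random closed subset of $\mathbb T$, and may be randomized. Let $0<\alpha<1$. The requirement of Futschik and Huang (2005), imposed on this class, is

$$\liminf_{m\to\infty}P_\lambda(t\in C)\ge1-\alpha\quad\text{for every }\lambda\in \mathrm{Lip}(\beta)\text{ and }t\in S(\lambda).\tag{1}$$

We say that $C$ is of type pt (pointwise) if this holds uniformly,

$$\liminf_{m\to\infty}\ \inf_{\lambda\in \mathrm{Lip}(\beta)}\ \inf_{t\in S(\lambda)}P_\lambda(t\in C)\ge1-\alpha,\tag{2}$$

and of type sim (simultaneous) if

$$\liminf_{m\to\infty}\ \inf_{\lambda\in \mathrm{Lip}(\beta)}P_\lambda(S(\lambda)\subseteq C)\ge1-\alpha.\tag{3}$$

The symbol $\bullet$ stands for either type. Dependence on $m$ is mostly omitted from the notation.

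We say that $C$ has *complexity at most* $D=D_m\in\{1,2,\dots,\infty\}$ if it takes its values in a nonrandom family $\mathcal F=\mathcal F_m$ of VC dimension at most $D$. This means that there is no set of $D+1$ points from which $\mathcal F$ cuts out every subset. The unions of at most $K$ arcs have VC dimension $2K+1$. The definition also covers upper level sets of trigonometric polynomials of a given degree, and any list of $2^D$ sets, however they are encoded.

Section 2 gives lower bounds for the expected length, and Section 3 gives matching confidence sets. Section 4 treats quadratic peaks, and then an intensity at which simple sets lose a power of $m$ along a subsequence. The proofs are in Section 5.

## 2. The lower bounds

Where the intensity lies $\rho$ below its maximum, a new maximizer can be created by adding a triangular bump of height $\rho$ and half-width $\rho/\beta$. For small $\rho$, the Kullback–Leibler information of this bump is about

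$$I(\rho)=\frac{m\rho^3}{3\beta M}.$$

If there is room for $n$ such bumps, the critical values of $I$ turn out to be

$$H_{\rm pt}(n,D)=\log_+\frac nD,\qquad H_{\rm sim}(n,D)=\frac14\left(\sqrt{\log_+ n}+\sqrt{\log_+\frac nD}\right)^2,$$

where $\log_+x=\log\max(x,1)$.

A heuristic explains these formulas. Think of $n$ standard normal observations, where a bump would shift the mean to $\Delta=\sqrt{2I}$. A pointwise set has to keep the observations above roughly $\Delta$. A simultaneous set has to allow for so many bumps that the largest observation, $\sqrt{2\log n}$, is the largest among them. The smallest bump then lies equally far below $\Delta$, so the cutoff drops to $2\Delta-\sqrt{2\log n}$. In both cases the retained positions are scattered at random. A set of complexity $D$ can single out only about $D$ of them, so the cutoff must exceed $\sqrt{2\log(n/D)}$. Otherwise the whole region has to be kept.

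The first theorem makes this rigorous at every Lipschitz intensity.

**Theorem 1.** *Let $\lambda\in\mathrm{Lip}(\beta)$, let $C$ be of type $\bullet$, and let $\mathcal F=\mathcal F_m$ be measurable families of closed sets with VC dimension at most $D$. Let $\rho=\rho_m$ satisfy $I(\rho)\to\infty$, and let $G=G_m$ be Borel sets such that $g\le\rho$ at all points within distance $\rho/\beta$ of $G$. If*

$$I(\rho)\le(1-\varepsilon)H_\bullet(|G|/\rho,D)$$

*for some $\varepsilon\in(0,1)$ and all large $m$, then*

$$\frac{E_\lambda|C\cap G|}{|G|}+P_\lambda(C\notin\mathcal F)\ge1-\alpha-o(1).\tag{4}$$

*It suffices that the infimum over intensities in* (2) *or* (3) *be taken over a fixed sup-norm neighborhood of $\lambda$.*

To turn (4) into a length, we need the following assumptions. They concern only the intensity at which length is evaluated, and not the class over which coverage is required.

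(A1) $\lambda\in\mathrm{Lip}(\beta)$, and $S\ne\mathbb T$ is a union of $J$ disjoint closed arcs, which may be single points.

(A2) $g(t)=a(t)\,d(t,S)^\gamma$, where $\gamma>1$ and $a$ is continuous and positive.

Let $v=\sum_e a(e)^{-1/\gamma}$, where $e$ runs over the $2J$ endpoints of the arcs and an isolated point is counted twice. Define

$$N=m^{(\gamma-1)/(3\gamma)},\qquad \ell_\bullet(D)=v\left(\frac{3\beta M\,H_\bullet(N,D)}{m}\right)^{1/(3\gamma)}.\tag{5}$$

The condition $H_\bullet(N,D)\to\infty$ used below always holds for type sim. For type pt it means $D=o(N)$.

**Theorem 2.** *Assume* (A1) *and* (A2).

(i) *If $C$ is of type $\bullet$ and has complexity at most $D$, and if $H_\bullet(N,D)\to\infty$, then*

$$E_\lambda|C\setminus S|\ge(1-\alpha-o(1))\,\ell_\bullet(D).$$

(ii) *Every $C$ of type* pt *satisfies $\liminf m^{1/(3\gamma)}E_\lambda|C\setminus S|>0$.*

(iii) *If $C$ is of type* pt *and $E_\lambda|C\setminus S|=O(m^{-1/(3\gamma)})$, then for every sequence $K=o(N)$,*

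$$P_\lambda(C\text{ is a union of at most }K\text{ arcs})\le\alpha+o(1).$$

By (iii), the fragmentation is visible under $\lambda$ itself, even if $\lambda$ is smooth and unimodal.

One might hope to escape these bounds by asking only for the non-uniform requirement (1). The next result shows that a fixed gain in (4) is possible only on a nowhere dense set of intensities.

**Proposition 1.** *Let $C$ satisfy* (1), *and let $0<\eta<1-\alpha$. There is a set $\mathcal O\subseteq\mathrm{Lip}(\beta)$, open and dense in the sup norm, such that the statements of Theorems 1 and 2 for type* pt *hold for $C$ at every $\lambda\in\mathcal O$ that meets their other assumptions, with $\alpha+\eta$ in place of $\alpha$. For each $\gamma>1$, the intensities that satisfy* (A1) *and* (A2) *with a single maximizer are dense in $\mathcal O$.*

## 3. The kernel-based construction

Let $m\ge2$, $k=\lceil m^{1/3}\rceil$ and $\delta=1/k$. Divide $\mathbb T$ into closed cells $B_1,\dots,B_k$ of length $\delta$ with centers $t_1,\dots,t_k$. Choose a number $1\le m_0<m$ of pilot periods, a pilot window $0<w\le1$, and a number $1\le i^*\le k/2$ of bandwidths. For $1\le i\le i^*$ put

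$$h_i=i\delta,\qquad \rho_i=\beta h_i,\qquad \alpha_i=\frac{\alpha}{4i(i+1)}.$$

**Algorithm.**

1. Let $W_j$ be the number of events from the first $m_0$ periods in the arc of length $w$ centered at $t_j$. Compute
$$\tilde\lambda_j=\frac{W_j}{m_0w},\qquad \underline M=\max_j\frac{\big(\sqrt{W_j}-\sqrt{\log(2k/\alpha)}\big)_+^2}{m_0w},\qquad R_i=\{j:\tilde\lambda_j<\underline M-\rho_i\}.$$

2. From the events $X_l$ of the remaining $m_1=m-m_0$ periods, compute the triangular kernel estimates
$$\hat\lambda_{ij}=\frac1{m_1h_i}\sum_l\big(1-d(X_l,t_j)/h_i\big)_+.$$

3. Let $F_i$ be the distribution function that $\hat\lambda_{ij}$ would have under the reference intensity $(\underline M-\beta\delta/2-\beta d(\cdot,t_j))_+$, with $\underline M$ held fixed. Put $p_{ij}=F_i(\hat\lambda_{ij})$.

4. Remove the cell $B_j$ if $j\in R_i$ and $p_{ij}<c_i^\bullet$ for some $i$, where
$$c_i^{\rm pt}=\alpha_i,\qquad c_i^{\rm sim}=\frac{\alpha_i^2}{4i}\Big(1-\max_{l\in R_i}p_{il}\Big).$$
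Call the union of the remaining cells $C_\infty^\bullet$.

5. Obtain $C_K^\bullet$ by filling in all but the $K$ longest gaps of $C^\bullet_\infty$, breaking ties in a fixed order.

Thus $C_K^\bullet$ is a shortest union of at most $K$ arcs that contains $C_\infty^\bullet$. Since step 5 only enlarges the set, $K$ may be chosen after looking at the data without affecting coverage.

**Theorem 3.** *For every $m\ge2$, every $K\ge1$ and every $\lambda\in\mathrm{Lip}(\beta)$,*

$$\inf_{t\in S}P_\lambda(t\in C_K^{\rm pt})\ge1-\alpha\qquad\text{and}\qquad P_\lambda(S\subseteq C_K^{\rm sim})\ge1-\alpha.$$

For the length we need two conditions on the tuning constants.

(B1) $m_0/m\to0$, $w=m^{-1/3+o(1)}$ and $m_0w\delta^2/\log m\to\infty$.

(B2) $i^*=m^{o(1)}$ and $(i^*)^3/\log m\to\infty$.

They hold for instance if $m_0\sim m/\log m$, $w\sim\delta\log^3m$ and $i^*\sim\log m$. No knowledge of $M$, $S$, $a$ or $\gamma$ is involved.

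**Theorem 4.** *Assume* (A1), (A2), (B1) *and* (B2), *and let $J\le K=K_m\le\infty$ be nonrandom.*

(i) *If $H_\bullet(N,K)\to\infty$, then $E_\lambda|C_K^\bullet\setminus S|\le(1+o(1))\,\ell_\bullet(K)$.*

(ii) *For every such sequence $K\ge J$, without the condition in* (i), *$E_\lambda|C_K^{\rm pt}\setminus S|=O\big([\log(2+N/K)/m]^{1/(3\gamma)}\big)$.*

The factor $1-\alpha$ that separates Theorems 2(i) and 4(i) can be gained by occasionally reporting the empty set. This has no practical appeal, but it identifies the optimum.

**Corollary 1.** *Assume* (A1) *and* (A2), *and let $D\ge2J+1$. If $H_\bullet(N,D)\to\infty$, then*

$$\inf_C\ \limsup_{m\to\infty}\frac{E_\lambda|C\setminus S|}{\ell_\bullet(D)}=1-\alpha,$$

*where the infimum is over all $C$ of type $\bullet$ and complexity at most $D$. It is unchanged if $C$ must be a union of at most $(D-1)/2$ arcs. For type* pt *and arbitrary $D\ge2J+1$, the optimal order of $E_\lambda|C\setminus S|$ is $[\log(2+N/D)/m]^{1/(3\gamma)}$.*

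Theorems 1 and 3 cover peaks with kinks, but we make no optimality claim for $\gamma=1$. The bound $\beta$ is taken as known throughout.

## 4. Examples

Consider first a unique maximizer $t_0$ with $\lambda(t)=M-(a+o(1))(t-t_0)^2$ and $a>0$. Then $N=m^{1/6}$. With $K=N^{b+o(1)}$ arcs, $0\le b\le1$, formula (5) becomes

$$\ell_\bullet=\frac2{\sqrt a}\left(\frac{(r_\bullet+o(1))\,\beta M\log m}{2m}\right)^{1/6},\qquad r_{\rm pt}=1-b,\quad r_{\rm sim}=\frac{(1+\sqrt{1-b})^2}{4}.$$

Table 1. The factor $r_\bullet$ at a quadratic peak

| Number of arcs | $1$ | $m^{1/24}$ | $m^{1/12}$ | $m^{1/8}$ | $\ge m^{1/6}$ |
|---|---|---|---|---|---|
| Pointwise coverage | 1 | 0.75 | 0.50 | 0.25 | 0 (no logarithm) |
| Simultaneous coverage | 1 | 0.87 | 0.73 | 0.56 | 0.25 |

To first order, $m^{o(1)}$ arcs are no better than one. In that range nothing is gained by weakening simultaneous coverage to pointwise coverage. The advantage of the pointwise requirement appears only with polynomially many pieces. These are asymptotic statements, and we have not studied the sets numerically.

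Under (A1) and (A2) the price of simplicity is a power of $\log m$. Without these assumptions it can be almost as large as $m^{1/3}$, even at a fixed unimodal intensity.

**Proposition 2.** *Assume* (B1) *and* (B2). *Let $0<b<b'<1/3$, and let $0<\omega_m\to0$ arbitrarily slowly. There are a symmetric unimodal $\lambda\in\mathrm{Lip}(\beta)$ with a unique maximizer and a subsequence of values of $m$ along which*

$$E_\lambda|C_\infty^{\rm pt}|\le m^{-1/3+b'},$$

*whereas every $C$ of type* pt *and complexity at most $m^b$ has $E_\lambda|C|\ge(1-\alpha-o(1))\,\omega_m$.*

## 5. Theory

Taken modulo 1, the observed events form a Poisson process on $\mathbb T$ with intensity $m\lambda$. This process is sufficient, so in the lower bounds we may regard $C$ as a randomized function of it. All asymptotic arguments below also apply along subsequences of $m$.

We use the formula $\log E\exp\sum_l\phi(X_l)=\int(e^\phi-1)f$ for a Poisson process with intensity $f$, and three other standard facts.

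*Sauer's lemma* (Sauer, 1972). A family of subsets of $n$ points with VC dimension at most $D$, $1\le D\le n$, has at most $(en/D)^D$ members.

*Bernstein's inequality.* If $W$ is Poisson with mean $\mu$, each of the events $W>\mu+\sqrt{2\mu x}+x/3$ and $W<\mu-\sqrt{2\mu x}$ has probability at most $e^{-x}$.

*The Gärtner–Ellis theorem* (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $s_m\to\infty$ and $s_m^{-1}\log Ee^{qs_mY_m}\to\mu q+cq^2$ for all real $q$, where $c>0$. Then for each $z>0$,

$$P(\pm(Y_m-\mu)>z)=\exp\{-(z^2/(4c)+o(1))s_m\},\tag{6}$$

and the same holds with $\ge$ in place of $>$.

We also note that, for both types,

$$\big|H_\bullet(n,D)^{1/2}-H_\bullet(n',D')^{1/2}\big|^2\le|\log(n/n')|+|\log(D/D')|,\tag{7}$$

where the last term is zero if $D=D'=\infty$. Finally, put $V(x)=vx^{1/\gamma}$. Under (A1) and (A2), as $x\to0$, the set $\{g\le x\}$ lies between two sets, each obtained by extending the $J$ arcs of $S$ at every endpoint $e$ by $(1+o(1))(x/a(e))^{1/\gamma}$. In both sets the extensions have total length $(1+o(1))V(x)$.

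### 5.1. The lower bounds

We begin with an experiment made of identical cells. Given $I>0$, define $\rho$ by $I(\rho)=I$, and let $\Psi(u)=\rho-\beta|u|$ for $|u|<\rho/\beta$. For $\rho<M$, let $P_0$ and $P_1$ be the laws of the Poisson processes on this interval with intensities $m(M-\rho)$ and $m(M-\rho+\Psi)$. Put $\Lambda=dP_1/dP_0$.

Suppose that $I=o(m)$, so that $\rho\to0$, and let $f=\Psi/(M-\rho)$. Since $\int\Psi^2=2\rho^3/(3\beta)$, we have for each fixed real $q$

$$\log E_0\Lambda^q=m(M-\rho)\int\big[(1+f)^q-1-qf\big]=(q(q-1)+o(1))I.\tag{8}$$

For $A\subseteq\{1,\dots,n\}$, let $Q_A$ be the law of $n$ independent processes, of which those indexed by $A$ follow $P_1$ and the others follow $P_0$. Write $\Lambda_j$ for $\Lambda$ evaluated at the $j$th process.

**Lemma 1.** *Let $n\le m$, $H=H_\bullet(n,D)\to\infty$ and $I=(1-\varepsilon)H$ with fixed $\varepsilon\in(0,1)$. Let $\hat A$ be a possibly randomized statistic with values in a family $\mathcal A$ of subsets of $\{1,\dots,n\}$ of VC dimension at most $D$. Suppose that*

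$$\min_jQ_{\{j\}}(j\in\hat A)\ge1-\alpha-o(1)\quad\text{for type pt},$$

$$\min_AQ_A(A\subseteq\hat A)\ge1-\alpha-o(1)\quad\text{for type sim}.$$

*Then $E\,\#\hat A\ge(1-\alpha-o(1))n$ under $Q_\emptyset$.*

**Proof.** Unless stated otherwise, probabilities and expectations refer to $Q_\emptyset$. We may assume $D\le n$. By Sauer's lemma, $\log\#\mathcal A\le\Gamma:=D\log(en/D)$.

*Type* pt. Here $H=\log(n/D)$. Put $\tau=e^{(1-\varepsilon/2)H}$. By (8),

$$E\,\Lambda_j1\{\Lambda_j>\tau\}\le\tau^{-\varepsilon/2}E\Lambda_j^{1+\varepsilon/2}=\exp\{-(\varepsilon^3/4+o(1))H\}\to0.$$

The variables $\xi_j=\Lambda_j1\{\Lambda_j\le\tau\}$ satisfy $E\xi_j\le1$ and $E\xi_j^2\le\tau$. Fix $s\in(0,1)$. Since $e^x\le1+x+x^2$ on $[0,1]$, we have $Ee^{s\xi_j/\tau}\le e^{s(1+s)/\tau}$. Hence

$$E\exp\Big\{\frac s\tau\sum_{j\in A}(\xi_j-1-s)\Big\}\le1\quad\text{for every }A.$$

Summing over $A\in\mathcal A$ and applying Jensen's inequality gives

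$$E\max_{A\in\mathcal A}\sum_{j\in A}(\xi_j-1-s)\le\frac{\tau\Gamma}s=\frac ns(1+H)e^{-\varepsilon H/2}=o(n).$$

Therefore

$$(1-\alpha-o(1))n\le\sum_jQ_{\{j\}}(j\in\hat A)=E\sum_{j\in\hat A}\Lambda_j\le(1+s)E\,\#\hat A+o(n).$$

As $s$ is arbitrary, the assertion follows.

*Type* sim. Here $n\to\infty$. By passing to subsequences we may assume that $\log(n/D)/\log n\to\theta\in[0,1]$. Then

$$I/\log n\to r:=(1-\varepsilon)(1+\sqrt\theta)^2/4\in(0,1).$$

By (8), formula (6) applies to $\log\Lambda/\log n$ with $s_m=\log n$, $\mu=-r$ and $c=r$.

Fix $\eta\in(0,1)$. We claim that there are $\sigma\in(0,1)$ and $q\in(1,2]$ such that

$$1+q(\sigma-1)+q(q-1)r<0\tag{9}$$

and

$$\min_{A\in\mathcal A,\ \#A\le(1-\eta)n}\ n^{\sigma-1}\sum_{j\notin A}\Lambda_j\to\infty\quad\text{in probability},\tag{10}$$

where an empty minimum is $+\infty$.

If $r<1/4$, take $\sigma=1/4$ and $q=2$, so that (9) holds. Choose $r'\in(r,1/4)$. By (6), all but $o_P(n)$ of the $\Lambda_j$ exceed $n^{-r'}$. This gives (10).

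If $r\ge1/4$, choose $x$ with

$$0\le2\sqrt r-1<x<\min(\sqrt\theta,\sqrt r),$$

which is possible by the definition of $r$. Then $0<\sqrt r-x<1-\sqrt r$, so we can choose $\sigma$ with

$$(\sqrt r-x)^2<\sigma<(1-\sqrt r)^2.$$

For $q=r^{-1/2}$, the upper bound on $\sigma$ is equivalent to (9). Put $\tau=n^{-r+2x\sqrt r}$. By (6), $p:=P_0(\Lambda>\tau)=n^{-x^2+o(1)}$.

For a fixed $A$ with $\#A\le(1-\eta)n$, the number of $j\notin A$ with $\Lambda_j>\tau$ is binomial with mean at least $\eta np$. By Chernoff's bound, it is smaller than $\eta np/2$ with probability at most $e^{-\eta np/8}$. Since $x^2<\theta$, we have $\Gamma=n^{1-\theta+o(1)}=o(np)$. A union bound therefore shows that, with probability tending to one, all such $A\in\mathcal A$ satisfy

$$\sum_{j\notin A}\Lambda_j\ge\eta np\tau/2=n^{1-(\sqrt r-x)^2+o(1)}.$$

This proves (10), and with it the claim.

Now let $A$ be random, containing each index independently with probability $\pi=n^{\sigma-1}$. The data then have the law $\bar Q=((1-\pi)P_0+\pi P_1)^n$. For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le|y|^q$. By subadditivity, (8) and (9), the squared Hellinger distance between $\bar Q$ and $Q_\emptyset$ is thus at most

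$$n\pi^qE_0|\Lambda-1|^q\le n\pi^q(1+E_0\Lambda^q)\to0.$$

So their total variation distance tends to zero as well.

Given the data and the randomization, the conditional probability of $A\subseteq\hat A$ is

$$\prod_{j\notin\hat A}\frac{1-\pi}{1-\pi+\pi\Lambda_j}\le\Big(1+\pi\sum_{j\notin\hat A}\Lambda_j\Big)^{-1}.$$

Take expectations, replace $\bar Q$ by $Q_\emptyset$, and apply (10). We obtain

$$1-\alpha-o(1)\le E\Big(1+\pi\sum_{j\notin\hat A}\Lambda_j\Big)^{-1}\le Q_\emptyset\big(\#\hat A>(1-\eta)n\big)+o(1).$$

As $\eta$ is arbitrary, the lemma follows. □

**Proof of Theorem 1.** Replace $C$ by $\mathbb T$ whenever $C\notin\mathcal F$. This preserves coverage and increases $E_\lambda|C\cap G|$ by at most $|G|P_\lambda(C\notin\mathcal F)$. The family $\mathcal F\cup\{\mathbb T\}$ has VC dimension at most $D+1$. By (7), after decreasing $\varepsilon$, we may therefore assume that $C\in\mathcal F$ always.

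The assumptions imply $|G|/\rho\to\infty$, so $\rho\to0$. Put $h=\rho/\beta$ and $k'=\lfloor1/(2h)\rfloor$. For $0\le y<1/k'$, let $s_1,\dots,s_{n(y)}$ be the points of the grid $y+\mathbb Z/k'$ that lie in $G$. Then

$$|G|=\int_0^{1/k'}n(y)\,dy,\qquad E_\lambda|C\cap G|=\int_0^{1/k'}\sum_{j\le n(y)}P_\lambda(s_j\in C)\,dy.$$

Fix $\eta>0$. The shifts with $n(y)<\eta k'|G|$ contribute at most $\eta|G|$ to the first integral. It is thus enough to show that

$$\sum_{j\le n}P_\lambda(s_j\in C)\ge(1-\alpha-o(1))n\tag{11}$$

for every sequence of shifts with $n=n(y)\ge\eta k'|G|$.

For such a sequence and large $m$ we have $n\le k'\le m$. By (7) and monotonicity in $n$,

$$I':=(1-\varepsilon/2)H_\bullet(n,D)\ge I(\rho).$$

Consider the experiment of Lemma 1 with information $I'$, and denote its bump height by $\rho'\ge\rho$ and its bump by $\Psi$.

Let $\psi_j=(g-\beta d(\cdot,s_j))_+$. For $|u|<h$ we have $\psi_j(s_j+u)\le\rho-\beta|u|\le\Psi(u)$. For $d(t,s_j)\ge h$, the Lipschitz condition gives $g(t)\le\rho+\beta(d(t,s_j)-h)$, so $\psi_j(t)=0$. The sets $\{\psi_j>0\}$ are thus disjoint, and

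$$\lambda_A:=\lambda+\sum_{j\in A}\psi_j=\max\Big\{\lambda,\ \max_{j\in A}\big(M-\beta d(\cdot,s_j)\big)\Big\}.$$

Hence $\lambda_A\in\mathrm{Lip}(\beta)$, $\|\lambda_A-\lambda\|_\infty\le\rho$, and $s_j\in S(\lambda_A)$ for all $j\in A$.

We now generate data on $\mathbb T$ from the $n$ cell processes, without using $A$. Define $\varphi(s_j+u)=\psi_j(s_j+u)/\Psi(u)$ for $|u|<h$, and $\varphi=0$ elsewhere. An event $u$ of the $j$th process is discarded if $|u|\ge h$. Otherwise it is moved to $s_j+u$ and kept with probability $\varphi(s_j+u)$. Add an independent Poisson process with intensity $m(\lambda-(M-\rho')\varphi)$. This is nonnegative because $\lambda\ge M-\rho$ wherever $\varphi>0$.

Under $Q_A$ the result is a Poisson process with intensity $m\lambda_A$. Compute $C$ from it, and put $\hat A=\{j:s_j\in C\}$. Lemma 1 applies to $\hat A$ and yields (11). □

**Proof of Theorem 2.** For $\rho\to0$, take the extensions of the arcs of $S$ that are contained in $\{g\le\rho\}$, and shorten each by $\rho/\beta$ at its outer end. Let $G$ be their union, with $S$ excluded. Then $g\le\rho$ within distance $\rho/\beta$ of $G$. Since $\gamma>1$, we have $|G|\sim V(\rho)$.

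For (i), define $\rho$ by $I(\rho)=(1-\varepsilon)H$, where $H=H_\bullet(N,D)$. Then $|G|/\rho\asymp NH^{-(\gamma-1)/(3\gamma)}$, so $H_\bullet(|G|/\rho,D)\sim H$ by (7). Theorem 1 gives

$$E_\lambda|C\setminus S|\ge(1-\alpha-o(1))(1-\varepsilon)^{1/(3\gamma)}\ell_\bullet(D),$$

and $\varepsilon$ is arbitrary.

For (iii), use the same $G$, with $D=2K+1$ and with $\mathcal F$ the unions of at most $K$ arcs. Now $m^{1/(3\gamma)}|G|\to\infty$, so the first term of (4) tends to zero.

For (ii), let $I(\rho)=I$ be constant. For $t\in G$ put $\psi=(g-\beta d(\cdot,t))_+$. As above, $\lambda+\psi$ belongs to $\mathrm{Lip}(\beta)$ and has $t$ as a maximizer. The $\chi^2$ divergence of $P_{\lambda+\psi}$ from $P_\lambda$ is

$$\exp\Big(m\int_{\psi>0}\psi^2/\lambda\Big)-1\le e^{2I+o(1)}-1.$$

For small enough $I$ and large $m$, (2) therefore implies $P_\lambda(t\in C)\ge(1-\alpha)/2$ for all $t\in G$. Integration over $G$ finishes the proof. □

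**Proof of Proposition 1.** For fixed $m$, the law $P_\lambda$ is continuous in $\lambda$ with respect to total variation. Since $C$ is closed, Fatou's lemma then shows that $(\lambda,t)\mapsto P_\lambda(t\in C_m)$ is upper semicontinuous.

Let $\mathcal E_n$ consist of those $\lambda\in\mathrm{Lip}(\beta)$ for which some $t\in S(\lambda)$ satisfies

$$P_\lambda(t\in C_m)\ge1-\alpha-\eta\quad\text{for all }m\ge n.\tag{12}$$

By semicontinuity and the compactness of $\mathbb T$, each $\mathcal E_n$ is closed in $\mathrm{Lip}(\beta)$. By (1), these sets cover $\mathrm{Lip}(\beta)$, which is an open subset of a complete metric space. Baire's theorem shows that $\mathcal O=\bigcup_n\operatorname{int}\mathcal E_n$ is dense.

For any $\lambda\in\mathrm{Lip}(\beta)$ and any $t\in S(\lambda)$, consider

$$\lambda_\varepsilon=\min\{\lambda,\ M-\varepsilon-\varepsilon d(\cdot,t)^\gamma\}.$$

For small $\varepsilon>0$ this function satisfies (A1) and (A2), has $t$ as its only maximizer, and is within $2\varepsilon$ of $\lambda$. This proves the density statement.

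If $\lambda\in\operatorname{int}\mathcal E_n$, then $\lambda_\varepsilon\in\mathcal E_n$ for small $\varepsilon$, so (12) holds for the pair $(\lambda_\varepsilon,t)$. Letting $\varepsilon\to0$ gives (12) for $(\lambda,t)$. Thus (2) holds on $\operatorname{int}\mathcal E_n$ with $\alpha+\eta$ in place of $\alpha$. The proofs of Theorems 1 and 2 use coverage only in a shrinking neighborhood of $\lambda$, so they apply. □

### 5.2. The kernel-based construction

**Proof of Theorem 3.** It suffices to treat $K=\infty$. We have $EW_j\le m_0wM$. If $\underline M>M$, then $\sqrt{W_j}>\sqrt{EW_j}+\sqrt{\log(2k/\alpha)}$ for some $j$. By Bernstein's inequality, this has probability at most $\alpha/2$.

Condition on pilot data with $\underline M\le M$. If $B_j$ meets $S$, then $\lambda$ dominates the reference intensity centered at $t_j$. Hence $\hat\lambda_{ij}$ is stochastically at least as large as a variable with distribution function $F_i$, and

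$$P(p_{ij}\le u)\le u\quad\text{for }0\le u\le1.$$

The pointwise rule therefore removes such a cell with probability at most $\sum_i\alpha_i\le\alpha/4$. This proves the first assertion.

For the second, let $\mathcal N_i=\{j\in R_i:B_j\cap S\ne\emptyset\}$, and suppose that $n_i=\#\mathcal N_i\ge1$. A union bound gives

$$P\Big(\min_{j\in\mathcal N_i}p_{ij}<\frac{\alpha_i}{n_i}\Big)\le\alpha_i.$$

By greedy selection, $\mathcal N_i$ contains at least $n_i/(4i)$ indices whose centers are at mutual distance at least $2h_i$. Their $p$-values are independent. With $u=4i/(\alpha_in_i)$ it follows that

$$P\Big(1-\max_{j\in\mathcal N_i}p_{ij}>u\Big)\le(1-u)_+^{n_i/(4i)}\le e^{-1/\alpha_i}\le\alpha_i.$$

Outside these two events,

$$c_i^{\rm sim}\le\frac{\alpha_i^2u}{4i}=\frac{\alpha_i}{n_i}\le\min_{j\in\mathcal N_i}p_{ij},$$

so no cell that meets $S$ is removed at bandwidth $h_i$. The total error probability is at most $\alpha/2+2\sum_i\alpha_i\le\alpha$. □

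For the length, put $I_i=I(\rho_i)\asymp i^3$ and standardize the estimates as

$$Z_{ij}=\frac{3}{2\rho_i}\big(\hat\lambda_{ij}-M+\rho_i\big).$$

Let $Z_i^0$ be the same quantity under the reference intensity. Then $p_{ij}$ is the distribution function of $Z_i^0$ evaluated at $Z_{ij}$.

In the next two lemmas, $i=i_m\le i^*$ is any sequence tending to infinity. Probabilities involving $Z_{ij}$ or $Z_i^0$ are conditional on any sequence of pilot outcomes with the stated property. Because these sequences are arbitrary, the conclusions hold uniformly over $i_0\le i\le i^*$ whenever $i_0\to\infty$, and uniformly over such outcomes.

**Lemma 2.** *Let $\lambda\in\mathrm{Lip}(\beta)$, assume* (B1) *and* (B2), *and suppose that $|\underline M-M|\le\beta\delta/2$. For each fixed $z>0$,*

$$P(Z_i^0\le1-z)=e^{-(z^2+o(1))I_i},\qquad P(Z_i^0>1+z)=e^{-(z^2+o(1))I_i},\tag{13}$$

*and, uniformly in $j$,*

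$$P(Z_{ij}\ge z)\le\exp\{-(z^2-o(1))I_i+2zI_i\,EZ_{ij}\}.\tag{14}$$

**Proof.** Fix a real $q$. Up to an additive constant, $2qI_iZ_{ij}=\sum_l\phi(X_l)$, where

$$\phi=q\,\frac m{m_1}\,\frac{\rho_i}M\,\big(1-d(\cdot,t_j)/h_i\big)_+.$$

Here $\|\phi\|_\infty\to0$ and $\frac12m_1M\int\phi^2=(q^2+o(1))I_i$. Under an intensity $f$,

$$\log E\exp\{2qI_i(Z_{ij}-EZ_{ij})\}=m_1\int(e^\phi-1-\phi)f.$$

For $f=\lambda\le M$ this is at most $(q^2+o(1))I_i$. Markov's inequality with $q=z$ gives (14).

The reference intensity equals $M+o(1)$ uniformly on the support of $\phi$, so in that case the expression equals $(q^2+o(1))I_i$. The reference mean of $\hat\lambda_{ij}$ is $\underline M-\beta\delta/2-\rho_i/3$, whence $EZ_i^0=1+O(1/i)$. Now (13) follows from (6) with $s_m=I_i$, $\mu=1$ and $c=1/4$. □

Let $\Omega$ be the event that $|\tilde\lambda_j-E\tilde\lambda_j|\le\beta\delta/4$ for all $j$. By Bernstein's inequality and (B1),

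$$P(\Omega^c)=o(1/m),\qquad\text{and}\qquad\underline M=\max_j\tilde\lambda_j-o(\delta)\ \text{ on }\Omega.\tag{15}$$

**Lemma 3.** *Assume* (A1), (A2), (B1) *and* (B2). *For pilot outcomes in $\Omega$ and large $m$, the following hold.*

(i) *$|\underline M-M|\le\beta\delta/2$ and $S\subseteq C_\infty^\bullet$.*

(ii) *The cells $B_j$ with $j\notin R_i$ lie in a union of $J$ arcs of total length at most $|S|+(1+o(1))V(\rho_i)$.*

(iii) *For each fixed $z>0$, $\ E\,\#\{j\in R_i:Z_{ij}\ge z\}\le Ne^{-(z^2-o(1))I_i}$.*

**Proof.** If $B_j$ meets $S$, then $E\tilde\lambda_j=M-O((w+\delta)^\gamma)=M-o(\delta)$. All other cells have $E\tilde\lambda_j\le M$. Together with (15), this gives the bound on $\underline M$. It also shows that a cell meeting $S$ has $\tilde\lambda_j\ge\underline M-\beta\delta$, so that it belongs to none of the sets $R_1,\dots,R_{i^*}$. This proves (i).

Put $u=w+h_{i^*}=m^{-1/3+o(1)}$. We claim that

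$$\sup_{d(s,t)\le u}\frac{|g(s)-g(t)|}{\max(g(t),\delta)}\to0.\tag{16}$$

Indeed, choose $u'$ with $u=o(u')$ and $u'=o(\delta^{1/\gamma})$. If $d(t,S)\le u'$, then $g(s)$ and $g(t)$ are both $o(\delta)$. Otherwise $g(s)/g(t)\to1$ uniformly, by (A2).

By (i) and (16), $\underline M-\tilde\lambda_j=(1+o(1))g(t_j)+O(\delta)$ uniformly in $j$. Moreover $\delta=o(\rho_i)$. For $j\notin R_i$ we thus have $g\le(1+o(1))\rho_i$ on $B_j$, which gives (ii).

For $j\in R_i$ put $x_j=\max(1,g(t_j)/\rho_i)$. The same estimates give $g\ge(1-o(1))\rho_ix_j$ within distance $h_i$ of $t_j$. Hence

$$EZ_{ij}\le\tfrac32\big(1-(1-o(1))x_j\big)\le o(1)-(x_j-1).$$

For large $m$ we have $2zI_i\ge1$, so (14) yields

$$P(Z_{ij}\ge z)\le e^{-(z^2-o(1))I_i}\,e^{1-g(t_j)/\rho_i}.$$

The centers $t_j$ with $j\in R_i$ lie outside $S$. By (A2),

$$\sum_{t_j\notin S}e^{-g(t_j)/\rho_i}=O(\rho_i^{1/\gamma}/\delta)=O(Ni^{1/\gamma})=Ne^{o(I_i)}.$$

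This proves (iii). □

**Proof of Theorem 4.** Consider (i). Replacing $K$ by $\min(K,\lfloor N\rfloor)$ can only enlarge the set, and changes $\ell_\bullet(K)$ by a factor $1+o(1)$. So assume $K\le N$, and put $H=H_\bullet(N,K)$.

Fix $\varepsilon\in(0,1)$, and let $i_0$ be the smallest $i$ with $I_i\ge(1+\varepsilon)^2H$. Then $i_0\to\infty$ and $I_{i_0}\sim(1+\varepsilon)^2H$. Since $H\le\log m$, (B2) gives $i_0\le i^*$ for large $m$.

Let $T_i$ be the number of cells with index in $R_i$ that are not removed. We claim that there is a $\zeta>0$ such that, for large $m$ and conditionally on any pilot outcome in $\Omega$,

$$P(T_i>K-J)\le e^{-\zeta I_i}\qquad(i_0\le i\le i^*).\tag{17}$$

Note first that $K-J+1\ge K/J$. By Markov's inequality and Lemma 3(iii),

$$P\big(\#\{j\in R_i:Z_{ij}\ge z\}>K-J\big)\le J\,\frac NK\,e^{-(z^2-o(1))I_i}.\tag{18}$$

*Type* pt. Choose $z$ with $1/(1+\varepsilon)<z<1$. If $Z_{ij}<z$, then (13) gives $p_{ij}\le e^{-((1-z)^2+o(1))I_i}$. This is smaller than $\alpha_i=e^{-o(I_i)}$. So every cell counted in $T_i$ has $Z_{ij}\ge z$. Since $\log(N/K)=H\le I_i/(1+\varepsilon)^2$, (18) implies (17).

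*Type* sim. Here $\sqrt{\log N}+\sqrt{\log(N/K)}=2\sqrt H$. It suffices to prove (i) along subsequences on which $(\log N/H)^{1/2}\to1+y$ for some $y\in[0,1]$. On such a subsequence,

$$\frac{\log N}{I_i}\le\Big(\frac{1+y}{1+\varepsilon}\Big)^2+o(1),\qquad\frac{\log(N/K)}{I_i}\le\Big(\frac{1-y}{1+\varepsilon}\Big)^2+o(1).$$

Put $z_1=(y+\varepsilon/3)/(1+\varepsilon)$ and $z_2=(y+2\varepsilon/3)/(1+\varepsilon)$. Then

$$0<z_1<z_2<1,\qquad1+z_1>\frac{1+y}{1+\varepsilon},\qquad1-z_2>\frac{1-y}{1+\varepsilon}.$$

By Lemma 3(iii), the event $\max_{j\in R_i}Z_{ij}\ge1+z_1$ has probability exponentially small in $I_i$. Outside this event, (13) gives

$$c_i^{\rm sim}\ge\frac{\alpha_i^2}{4i}P(Z_i^0>1+z_1)=e^{-(z_1^2+o(1))I_i}.$$

A cell with $j\in R_i$ and $Z_{ij}<1-z_2$ has $p_{ij}\le e^{-(z_2^2+o(1))I_i}$, and is then removed. Now (18) with $z=1-z_2$ implies (17).

For either type, suppose that $\Omega$ occurs and that $T_i\le K-J$. By Lemma 3(ii), the set $C_\infty^\bullet$ is covered by $J$ arcs and at most $K-J$ cells. Since $C_K^\bullet$ is a shortest cover by at most $K$ arcs and contains $S$,

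$$|C_K^\bullet\setminus S|=|C_K^\bullet|-|S|\le(1+o(1))V(\rho_i)+K\delta.$$

Apply this with the smallest $i\in[i_0,i^*]$ for which $T_i\le K-J$, and bound the length by 1 if there is none. By (17),

$$E|C_K^\bullet\setminus S|\le(1+o(1))V(\rho_{i_0})+K\delta+2\sum_{i>i_0}V(\rho_i)e^{-\zeta I_{i-1}}+e^{-\zeta I_{i^*}}+P(\Omega^c).$$

The first term is $(1+o(1))(1+\varepsilon)^{2/(3\gamma)}\ell_\bullet(K)$. The second and third are $O(m^{-1/(3\gamma)})$, because $K\le N$ and $I_i\asymp i^3$. The last two are $o(1/m)$ by (B2) and (15). Since $H\to\infty$, all terms but the first are $o(\ell_\bullet(K))$. As $\varepsilon$ is arbitrary, (i) follows.

If (ii) failed, the ratio $\kappa_m$ of $E|C_K^{\rm pt}\setminus S|$ to $[\log(2+N/K)/m]^{1/(3\gamma)}$ would tend to infinity along a subsequence. By (i), $N/K$ is bounded along it. Choose $K'\ge J$ with $N/K'\to\infty$ and $\log(N/K')\le\kappa_m$. Eventually $K'\le K$, so $C_K^{\rm pt}\subseteq C_{K'}^{\rm pt}$. Applying (i) to $K'$ gives $\kappa_m=O(\kappa_m^{1/(3\gamma)})$, a contradiction. □

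**Proof of Corollary 1.** The lower bounds follow from Theorem 2. For the statement on the order, apply part (i) along subsequences with $N/D\to\infty$, and part (ii) along subsequences on which $N/D$ is bounded.

For the upper bounds take $K=\lfloor(D-1)/2\rfloor$ and use Theorem 4 and (7). To gain the factor $1-\alpha$, run the algorithm with some $\alpha'<\alpha$. Report $C_K^\bullet$ with probability $(1-\alpha)/(1-\alpha')$, independently of the data, and the empty set otherwise. By Theorem 3 the coverage is at least $1-\alpha$. The expected length outside $S$ is at most $(1+o(1))\ell_\bullet(D)(1-\alpha)/(1-\alpha')$, and $\alpha'>0$ is arbitrary. □

### 5.3. The unimodal example

**Proof of Proposition 2.** We may assume $\omega_m\ge1/\log m$. Take $M=1$, define $x(m)$ by

$$I(x(m))=\Big(\frac13-\frac{b+b'}2\Big)\log m,$$

and put $u(m)=w+\delta\log m$. Then $u(m)=m^{-1/3+o(1)}$ and $x(m)=o(u(m))$.

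Choose integers $m(1)<m(2)<\cdots$, and write $x_s=x(m(s))$, $u_s=u(m(s))$ and $u_0=1/2$. If the integers are large and grow fast enough, then for all $s\ge1$,

$$x_s\le\min(1,\beta u_s),\qquad x_{s+1}\le\min(x_s,1/m(s)),\qquad4u_s+\omega_{m(s)}\le u_{s-1}.$$

Define $g$ as a function of $d(t,0)$. Let it equal $x_s$ on $[2u_s,u_{s-1}]$, interpolate linearly on $[u_s,2u_s]$, and put $g(0)=0$. Then $\lambda=1-g$ belongs to $\mathrm{Lip}(\beta)$, is symmetric and unimodal, and has $S=\{0\}$. From now on $m=m(s)$ and $s\to\infty$.

For the lower bound take $\rho=x_s$ and $G=\{t:d(t,0)\le\omega_m/2\}$. Then $g\le\rho$ within distance $\rho/\beta$ of $G$, and

$$H_{\rm pt}(|G|/\rho,m^b)\ge(1/3-b-o(1))\log m.$$

Theorem 1 applies and gives $E_\lambda|C|\ge(1-\alpha-o(1))\omega_m$.

For the upper bound, note that $g\le x_{s+1}\le1/m$ on the pilot window of a cell containing 0. By (15), $|\underline M-M|\le\beta\delta/2$ on $\Omega$ for large $s$. Let $i=\lfloor x_s/(\beta\delta)\rfloor-1$. Then $i\to\infty$, $i\le i^*$ for large $s$, and $I_i\sim I(x_s)$.

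If $d(t_j,0)\ge3u_s$, then $g\ge x_s\ge\rho_i+\beta\delta$ on the pilot window of $B_j$ and within distance $h_i$ of $t_j$. Hence $j\in R_i$ on $\Omega$, and $EZ_{ij}\le0$. Fix $z\in(0,1)$. By (13), such a cell is retained only if $Z_{ij}\ge z$, once $s$ is large. By (14), this has probability at most $e^{-(z^2-o(1))I_i}$. Therefore

$$E_\lambda|C_\infty^{\rm pt}|\le7u_s+e^{-(z^2-o(1))I_i}+P(\Omega^c).$$

For $z$ close enough to 1, the right-hand side is below $m^{-1/3+b'}$ for all large $s$. □

## References

Cowling, A., Hall, P., Phillips, M.J., 1996. Bootstrap confidence regions for the intensity of a Poisson point process. J. Amer. Statist. Assoc. 91, 1516–1524.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, second ed. Springer, New York.

Donoho, D., Jin, J., 2004. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist. 32, 962–994.

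Doss, C.R., Wellner, J.A., 2019. Inference for the mode of a log-concave density. Ann. Statist. 47, 2950–2976.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Finner, H., Gontscharuk, V., 2009. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. J. R. Statist. Soc. B 71, 1031–1048.

Futschik, A., Huang, W.-T., 2005. Confidence sets for the maximizers of intensity functions. J. Statist. Plann. Inference 134, 549–567.

Gupta, S.S., 1965. On some multiple decision (selection and ranking) rules. Technometrics 7, 225–245.

Ingster, Yu.I., 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. 6, 47–69.

Kim, I., Ramdas, A., 2025. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Lepski, O.V., Tsybakov, A.B., 2000. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Related Fields 117, 17–48.

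Low, M.G., 1997. On nonparametric confidence intervals. Ann. Statist. 25, 2547–2554.

Paul, M., Kuchibhotla, A.K., 2025. Finite sample valid confidence sets of mode. arXiv:2503.23711.

Pratt, J.W., 1961. Length of confidence intervals. J. Amer. Statist. Assoc. 56, 549–567.

Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. Ann. Statist. 16, 629–647.

Sauer, N., 1972. On the density of families of sets. J. Combin. Theory Ser. A 13, 145–147.

Schweder, T., Spjøtvoll, E., 1982. Plots of P-values to evaluate many tests simultaneously. Biometrika 69, 493–502.

Shi, K., Barber, R.F., 2026. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Zhao, R., 2026. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
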